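\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Counting Is Enough:\\ a Short Proof that Large Gaussian Mixtures Are Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Anderson, Belkin, Goyal, Rademacher and Voss: the means of a Gaussian mixture with known identical covariances can be learned in polynomial time when a fixed Khatri--Rao power of the normalized means is well conditioned.

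The proof rests on counting. The number of positive eigenvalues of a suitable moment matrix equals the number of means in a half-space, and a small estimation error can only cause means near the boundary to be missed. Bisection turns these counts into projections of the means, and subtracting nearby projections gives their coordinates. The argument uses no Independent Component Analysis (ICA), no tensor decomposition theorem, and no perturbation bound for eigenvectors, subspaces or inverses. It also lowers the exponents in the complexity bound from quadratic to linear in the tensor order.
\end{abstract}

\section{Introduction}

Estimating the parameters of a Gaussian Mixture Model (GMM) is a basic problem of statistics, whose algorithmic study in high dimension began with~\cite{Das}. For a fixed number of components it can be solved in polynomial time~\cite{BS,MV}, but in the worst case the sample size must grow exponentially with that number~\cite{MV}. Hsu and Kakade~\cite{HK} showed that spherical mixtures escape this obstacle when their means are linearly independent. Anderson, Belkin, Goyal, Rademacher and Voss~\cite{ABGRV} went much further in the case of a known common covariance. They require only that tensor powers of the means be independent, which allows polynomially many more components than dimensions.

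Their proof adds up a Poisson number of samples to simulate an underdetermined ICA model, bounds the simulation error in total variation, and then invokes the ICA algorithm of Goyal, Vempala and Xiao~\cite{GVX}. That algorithm in turn depends on a stability theorem for tensor decomposition. The other routes that we know also pass through a stability theorem of this kind.

This paper makes two contributions.
\begin{enumerate}
\item We prove the main theorem of~\cite{ABGRV} from first principles. The stability theory is replaced by one pair of inequalities between quadratic forms (Lemma~\ref{lem:count}).
\item We obtain an explicit complexity bound, whose exponents grow linearly with the tensor order.
\end{enumerate}

The formal statement follows. See Section~\ref{sec:prelim} for the Khatri--Rao power $B^{\odot d/2}$.

\begin{theorem}[Learning the Means of a GMM with Known Covariance]\label{thm:main}
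Consider a mixture $\sum_{i=1}^m w_i\Normal(\mu_i,\Sigma)$ in $\R^n$ with positive weights and nonzero means. Let $B$ have columns $\mu_i/\norm{\mu_i}$, and put $\sigma=\sqrt{\lambda_{\max}(\Sigma)}$. Suppose we are given $\Sigma$, $m$, an even integer $d\ge2$, numbers $\epsilon,\delta\in(0,1)$, and bounds
\[
w\ge\frac{\max_i w_i}{\min_i w_i},\qquad
u\ge\max_i\norm{\mu_i},\qquad
r\ge\frac{\max_i\norm{\mu_i}+1}{\min_i\norm{\mu_i}},\qquad
0<b\le\sigma_m(B^{\odot d/2}).
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies $\norm{\tilde\mu_i-\mu_i}\le\epsilon$ for all $i$, after a relabeling of the means. The algorithm uses
\[
N\le\left\lceil\frac{128\,n^2m^6w^2r^{2d}\,(1+u+2dn\sigma)^{2d+4}}{b^4\epsilon^2\delta^3}\right\rceil
\]
samples and $O(d\,n^{3d/2}N)$ operations. For $m\ge n$, both quantities are at most
\[
\poly\bigl(m^d,\sigma^d,u^d,w,d^d,r^d,1/\epsilon,1/\delta,1/b\bigr).
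\]
\end{theorem}

Theorem~1 of~\cite{ABGRV} has the same hypotheses, inputs and recovery guarantee, with $m\ge n$ and the weaker bound
\[
\poly\Bigl(m^{d^2},\sigma^{d^2},u^{d^2},w^{d^2},d^{d^2},r^{d^2},1/\epsilon,1/\delta,1/b,\log^{d^2}\bigl(1/(b\epsilon\delta)\bigr)\Bigr).
\]
There the guarantee is achieved by the reduction to ICA. We achieve it with a different algorithm and do not analyze theirs. The smoothed analysis and the lower bounds of~\cite{ABGRV} are separate results, which we do not revisit.

The shortest earlier route that we know already avoids ICA. One removes the Gaussian contribution from the moments (see~\cite[Section~5]{PKK}) and decomposes the resulting tensor by simultaneous diagonalization~\cite{LRA} or by the symmetric variant in~\cite{HK}. This is brief when the moments are exact. The work lies in the analysis of noise, carried out in~\cite[Appendix~C]{HK}, \cite[Section~5.3]{GVX} and~\cite[Appendix~A]{BCMV}, and surveyed in~\cite{Vij}. One has to control an estimated $m$-dimensional subspace, invert a noisy matrix on it, establish a gap between eigenvalues, bound the perturbation of the eigenvectors, and convert these back to means with the right signs and lengths. Our proof has none of these steps. In a different direction, the recent paper~\cite{TH} gives polynomial-time density estimation with no condition on the means, but its learner is improper and does not return them.

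\paragraph{Connection with real root counting.}
The individual tools used here are not new. Counting points by the signature of a quadratic form is Hermite's method for real roots; see~\cite{PRS} for several variables. Bisection on such a count is known in numerical linear algebra as spectrum slicing~\cite{Par}. With exact moments, the numbers it finds here are the eigenvalues of a whitened moment matrix like that of~\cite[Theorem~2]{HK}. Cancelling Gaussian noise with imaginary noise is a form of the integral formula for Hermite polynomials, and is used for measurement error models in~\cite{SC}. Recovering means from projections on nearby directions goes back to~\cite{KMV,MV}, and we use the finite-difference form of~\cite[Section~7.2]{WY}, without its separation assumption. Our contribution is to observe that Hermite's count tolerates noise under exactly the hypothesis of~\cite{ABGRV}, and that this suffices for the whole theorem.

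\paragraph{Discussion.}
The proof isolates what high dimension provides. The hypothesis on $B$ says that arbitrary values at the $m$ means can be interpolated by a form of degree $d/2$ with controlled coefficients. This requires $m\le\binom{n+d/2-1}{d/2}$, and it is used once, through the matrix $L$ in Lemma~\ref{lem:count}. We have not tried to optimize the polynomial in Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\sigma_m$ for the $m$th largest singular value. The $\ell$th coordinate of $x$ is $x(\ell)$. The imaginary unit is $\ii$, and transposition never includes complex conjugation. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is positive semidefinite. Running time counts operations on real numbers: arithmetic, square roots, comparisons, and draws of uniform or standard Gaussian variables.

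\paragraph{Gaussian Mixture Model.}
A sample has the form $Z=X+\eta$, where $X$ equals $\mu_i$ with probability $w_i$ and $\eta\sim\Normal(0,\Sigma)$ is independent of $X$. The covariance $\Sigma$ may be singular.

\begin{definition}
For $y\in\C^n$, let $v(y)=y^{\otimes d/2}$, regarded as a vector with $n^{d/2}$ coordinates. If $A$ has columns $A_1,\dots,A_m$, its Khatri--Rao power $A^{\odot d/2}$ has columns $v(A_1),\dots,v(A_m)$.
\end{definition}

Let $V$ be the matrix with columns $\sqrt{w_i}\,v(\mu_i)$, so that $V=B^{\odot d/2}\diag(\sqrt{w_i}\norm{\mu_i}^{d/2})$. Since $w_i\ge1/(mw)$ and $\norm{\mu_i}\ge1/r$, we have
\begin{equation}\label{eq:s}
V^TV\succeq sI,\qquad\text{where } s:=\frac{b^2}{mwr^d}.
\end{equation}

\paragraph{Inertia.}
For a real symmetric matrix $P$, let $\pos(P)$ be the number of its positive eigenvalues, counted with multiplicity. We use Sylvester's law of inertia in the following form.

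\begin{lemma}\label{lem:inertia}
If $P\preceq AQA^T$, where $P,Q$ are real symmetric and $A$ is real and possibly rectangular, then $\pos(P)\le\pos(Q)$.
\end{lemma}

Appendix~\ref{app:inertia} recalls the proof, and how symmetric Gaussian elimination computes $\pos(P)$ in cubic time.

\section{Learning GMM means by counting: The basic idea}\label{sec:idea}

\paragraph{Basic reduction: Exact moments.}
For $a\in\R^n$ and $t\in\R$, consider the matrix
\begin{equation}\label{eq:H}
H(a,t):=\E\bigl[(a^TX-t)\,v(X)v(X)^T\bigr]=V\diag(a^T\mu_i-t)\,V^T.
\end{equation}
The columns of $V$ are independent, so $\pos(H(a,t))$ is the number of means in the half-space $\{x:a^Tx>t\}$. Bisection on $t$ therefore finds
\[
q_j(a):=\text{the $j$th largest of } a^T\mu_1,\dots,a^T\mu_m.
\]
If $a$ is random and $h$ is small, moving $a$ to $a+he_\ell$ is unlikely to change the order of these projections. In that case $\bigl(q_j(a+he_\ell)-q_j(a)\bigr)/h$ is exactly the $\ell$th coordinate of the mean of rank $j$.

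\paragraph{Full reduction.}
We observe $Z$ rather than $X$. To estimate $H$, we draw an independent $\eta'\sim\Normal(0,\Sigma)$ and form $Y=Z+\ii\eta'$. The next lemma is classical, and is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:unbiased}
$\E\,p(Y)=\E\,p(X)$ for every polynomial $p\in\C[y_1,\dots,y_n]$.
\end{lemma}

From independent copies $Y_1,\dots,Y_N$ of $Y$ we thus obtain a real symmetric unbiased estimate
\begin{equation}\label{eq:Hhat}
\hat H(a,t):=\operatorname{Re}\,\frac1N\sum_{k=1}^N(a^TY_k-t)\,v(Y_k)v(Y_k)^T.
\end{equation}
To allow for sampling error, we count only those eigenvalues of $\hat H(a,t)$ that exceed a threshold $\gamma$. Nothing else changes. The step $h$, the resolution $\rho$, the threshold $\gamma$, a moment bound $K$ and the sample size $N$ are
\begin{equation}\label{eq:params}
h=\frac{\delta}{m^2},\quad
\rho=\frac{\epsilon h}{2\sqrt n},\quad
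\gamma=\frac{s\rho}{2},\quad
K=1+u+2d\sum_{\ell=1}^n\sqrt{\Sigma_{\ell\ell}},\quad
N=\left\lceil\frac{8nK^{2d+4}}{\delta\gamma^2}\right\rceil.
\end{equation}

\floatname{algorithm}{Subroutine}
\begin{algorithm}[H]
\caption{Estimate the $j$th largest projection}\label{sub:bisect}
\begin{algorithmic}[1]
\REQUIRE A direction $a$ with $\norm a\le2\sqrt n$, and $j\in\{1,\dots,m\}$.
\STATE Let $t_-=-2\sqrt n\,u$ and $t_+=2\sqrt n\,u$.
\WHILE{$t_+-t_->\rho$}
\STATE Let $t=(t_-+t_+)/2$.
\STATE If $\pos(\hat H(a,t)-\gamma I)\ge j$, set $t_-=t$. Otherwise set $t_+=t$.
\ENDWHILE
\RETURN $\hat q_j(a)=t_-$.
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Algorithm}
\begin{algorithm}[H]
\caption{Learn the means by counting}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples from the GMM, and $\Sigma,m,d,\epsilon,\delta,w,u,r,b$.
\STATE Set the parameters by \eqref{eq:s} and \eqref{eq:params}. Draw $Y_1,\dots,Y_N$, which define $\hat H$ by \eqref{eq:Hhat}.
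\STATE Draw $a_0$ uniformly from $[-1,1]^n$. Let $a_\ell=a_0+he_\ell$ for $\ell=1,\dots,n$.
\STATE Compute $\hat q_j(a_\ell)$ by Subroutine~\ref{sub:bisect} for $1\le j\le m$ and $0\le\ell\le n$.
\RETURN $\tilde\mu_1,\dots,\tilde\mu_m$, where $\tilde\mu_j(\ell)=\bigl(\hat q_j(a_\ell)-\hat q_j(a_0)\bigr)/h$.
\end{algorithmic}
\end{algorithm}

\section{Correctness of the Algorithm}

We first show that the count is nearly right whenever $\hat H$ is close to $H$, and then that $N$ samples make it close. Theorem~\ref{thm:main} follows from these two facts.

\subsection{Error Analysis of the Count}

\begin{lemma}\label{lem:count}
If $\norm{\hat H(a,t)-H(a,t)}\le\gamma$, then
\[
\#\{i:a^T\mu_i>t+\rho\}\ \le\ \pos\bigl(\hat H(a,t)-\gamma I\bigr)\ \le\ \#\{i:a^T\mu_i>t\}.
\]
\end{lemma}

\begin{proof}
Put $T=\diag(a^T\mu_i-t)$ and $M=\hat H(a,t)-\gamma I$. By \eqref{eq:H}, the hypothesis says that
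\[
VTV^T-2\gamma I\ \preceq\ M\ \preceq\ VTV^T.
\]
The right inequality and Lemma~\ref{lem:inertia} give $\pos(M)\le\pos(T)$. The matrix $L=(V^TV)^{-1}V^T$ satisfies $LV=I$ and, by \eqref{eq:s}, $LL^T=(V^TV)^{-1}\preceq I/s$. So the left inequality gives $LML^T\succeq T-(2\gamma/s)I=T-\rho I$, and Lemma~\ref{lem:inertia} gives $\pos(T-\rho I)\le\pos(M)$.
\end{proof}

\subsection{Distance of the Sampled Moments to the Exact Moments}

\begin{lemma}\label{lem:sample}
With probability at least $1-\delta/2$, we have $\norm{\hat H(a,t)-H(a,t)}\le\gamma$ simultaneously for all $\norm a\le2\sqrt n$ and $|t|\le2\sqrt n\,u$.
\end{lemma}

\begin{proof}
Regard $F(y)=(y,1)\otimes v(y)\otimes v(y)$ as a vector, so that $\norm{F(y)}\le(1+\norm y)^{d+1}$. We have
\[
1+\norm Y\le1+u+\sum_{\ell=1}^n\bigl(|\eta(\ell)|+|\eta'(\ell)|\bigr).
\]
The moment of order $2d+2$ of a standard Gaussian is $1\cdot3\cdots(2d+1)\le(d+1)^{d+1}\le d^{2d+2}$. The triangle inequality in $L^{2d+2}$ therefore gives $\E\norm{F(Y)}^2\le K^{2d+2}$.

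Let $\Delta=\frac1N\sum_kF(Y_k)-\E F(X)$. By Lemma~\ref{lem:unbiased}, this is an average of independent centered vectors, so $\E\norm\Delta^2\le K^{2d+2}/N$. By Markov's inequality and the choice of $N$, we have $\norm\Delta\le\gamma/(2\sqrt nK)$ with probability at least $1-\delta/2$. Finally, $\hat H(a,t)-H(a,t)$ is the contraction of $\operatorname{Re}\Delta$ with $(a,-t)$ in the first tensor factor. By Cauchy--Schwarz, its Frobenius norm is at most $\norm{(a,-t)}\,\norm\Delta\le2\sqrt nK\norm\Delta\le\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: Bisection.}
Assume the event of Lemma~\ref{lem:sample}, so that Lemma~\ref{lem:count} applies to every count that the algorithm makes. We claim that Subroutine~\ref{sub:bisect} maintains
\[
t_-\le q_j(a)\le t_++\rho.
\]
This holds at the start, as $|a^T\mu_i|\le2\sqrt n\,u$. If the count at $t$ is at least $j$, the upper bound in Lemma~\ref{lem:count} gives $q_j(a)>t$. If it is less than $j$, the lower bound gives $q_j(a)\le t+\rho$. This proves the claim. Since $\norm{a_\ell}\le\sqrt n+h\le2\sqrt n$, at termination we have
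\begin{equation}\label{eq:q}
0\le q_j(a_\ell)-\hat q_j(a_\ell)\le2\rho\qquad(1\le j\le m,\ 0\le\ell\le n).
\end{equation}

\paragraph{Step 2: Subtraction.}
Let $z$ be a nonzero difference of two means, and choose $k$ with $|z(k)|=\norm z_\infty$. Given the other coordinates of $a_0$, the event $|a_0^Tz|\le h\norm z_\infty$ confines $a_0(k)$ to an interval of length $2h$, so it has probability at most $h$. Outside this event, $a_\ell^Tz=a_0^Tz+hz(\ell)$ has the same sign as $a_0^Tz$ for every $\ell$. Hence, except with probability $\binom m2h\le\delta/2$, the directions $a_0,\dots,a_n$ all put the means in the same order.

Label the means in that order. Then $q_j(a_\ell)=a_\ell^T\mu_j$ for all $j$ and $\ell$, so $q_j(a_\ell)-q_j(a_0)=h\mu_j(\ell)$. By \eqref{eq:q},
\[
|\tilde\mu_j(\ell)-\mu_j(\ell)|\le2\rho/h=\epsilon/\sqrt n.
\]
Thus $\norm{\tilde\mu_j-\mu_j}\le\epsilon$ for all $j$. The total probability of failure is at most $\delta$.

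\paragraph{Step 3: Cost.}
We have $\gamma=b^2\epsilon\delta/(4\sqrt n\,m^3wr^d)$ and $K\le1+u+2dn\sigma$, which gives the stated bound on $N$. Factoring $\Sigma$, drawing the $Y_k$ and averaging the $F(Y_k)$ take $O(d\,n^{d+1}N)$ operations. Given that average, one count takes $O(n^{d+1})$ operations to form the matrix and $O(n^{3d/2})$ for the elimination. There are $m(n+1)$ bisections. Each makes at most $4\sqrt n\,u/\rho=8nm^2u/(\epsilon\delta)$ counts, and in fact only logarithmically many. Since $b\le1$ and $w,r\ge1$, there are at most $N$ counts in all. As $d+1\le3d/2$, the running time is $O(d\,n^{3d/2}N)$. \qed

\appendix

\section{Properties of Inertia}\label{app:inertia}

\begin{proof}[Proof of Lemma~\ref{lem:inertia}]
Suppose that $\pos(P)>\pos(Q)$. By a dimension count, the span of the eigenvectors of $P$ with positive eigenvalues contains some $x\ne0$ such that $A^Tx$ is orthogonal to all eigenvectors of $Q$ with positive eigenvalues. Then $0<x^TPx\le(A^Tx)^TQ(A^Tx)\le0$, a contradiction.
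\end{proof}

In particular, $\pos(P)$ is unchanged when an invertible row operation and the matching column operation are applied to $P$. If some diagonal entry is nonzero, such operations clear the rest of its row and column, and we recurse on the remaining block. If the diagonal vanishes but $P_{ij}\ne0$, we first add row and column $j$ to row and column $i$, which creates the diagonal entry $2P_{ij}$. A $D\times D$ matrix becomes diagonal after $O(D^3)$ arithmetic operations, and $\pos(P)$ is then the number of positive entries.

\section{A Lemma on the Gaussian Distribution}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
Write $Y=X+\xi$, where $\xi=\eta+\ii\eta'$ is independent of $X$. For every $\theta$, the centered Gaussian pairs $(\eta,\eta')$ and $(\eta\cos\theta-\eta'\sin\theta,\ \eta\sin\theta+\eta'\cos\theta)$ have the same covariance, so $e^{\ii\theta}\xi$ has the same law as $\xi$. A monomial $f$ of degree $k\ge1$ therefore satisfies $\E f(\xi)=e^{\ii k\theta}\,\E f(\xi)$ for all $\theta$, which forces $\E f(\xi)=0$. Expanding $p(X+\xi)$ in monomials of $\xi$ and taking expectations leaves only $\E\,p(X)$.
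\end{proof}

\end{document}
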